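# The price of eliminating the binary "knowing value" diamond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Wang showed that the binary diamond which makes "knowing value" logic normal adds no expressive power to the unary one. We determine the cost of eliminating it, measuring formulas as syntax trees. A letter in the scope of $n$ binary diamonds never has to be copied more than $2^n$ times, and we construct formulas of size $O(n)$, using both diamonds, for which all $2^n$ copies are necessary. This holds on S5 models with two agents, one constant and two values. No copy is saved if the target language has all Boolean connectives and *every* unary modality that depends only on an agent's view, that is, on which accessible worlds satisfy the argument and which agree on values. Neither the second agent nor the restriction to views can be dropped. On S5 models there is a polynomial translation for one agent, and for any number of agents there is a cubic translation into Plaza's announcement language with $\leftrightarrow$ primitive.

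## 1 Introduction

An agent may know what a password is, and not only that some proposition is true. Plaza [9] formalized this by adding formulas $\mathit{Kv}_i c$ to public announcement logic. Wang and Fan [12] matched the expressive power of his language with a static operator $\mathit{Kv}_i(\phi,c)$, read as "given $\phi$, agent $i$ knows the value of $c$". Gu and Wang [6] wrote its negation as a diamond $\Diamond_i^c\phi$, and found that the logic becomes normal once this diamond is given two arguments.

These operators are interpreted on first-order Kripke models $\mathcal M=\langle S,D,\{\to_i\},V,V_{\mathbf C}\rangle$, where $V_{\mathbf C}(c,s)\in D$ is the value of the constant $c$ at the world $s$. For fixed $s$, $i$ and $c$, let
$$\mathsf v(\phi)=\{V_{\mathbf C}(c,s') : s\to_i s' \text{ and } \mathcal M,s'\vDash\phi\}.$$
The truth conditions are:
$$\begin{array}{|lcl|}\hline
\mathcal M,s\vDash\Diamond_i\phi&\iff&\mathsf v(\phi)\neq\emptyset\\
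\mathcal M,s\vDash\Diamond_i^c\phi&\iff&|\mathsf v(\phi)|\geq2\\
\mathcal M,s\vDash\Diamond_i^c(\phi,\psi)&\iff&d\neq d'\text{ for some }d\in\mathsf v(\phi),\ d'\in\mathsf v(\psi)\\ \hline
\end{array}$$

The Reduction Theorem [6, Theorem 4.2] says that the third operator is definable from the first two. This is what allows the unary logic to be regarded as a normal modal logic in disguise. However, the translation uses each argument five times, so $n$ nested binary diamonds produce $5^n$ copies of the innermost letter. Two questions arise:

1. How far can the Reduction Theorem be improved?
2. If it must be expensive, would a better choice of unary modalities make it cheap?

Exponential gaps between epistemic languages are known. Lutz [8] proved one for public announcements. French, van der Hoek, Iliev and Kooi [5] obtained gaps for announcements and for "everybody knows" on S5 models with at least four agents. Further gaps concern "knowing whether" [4] and families of generalized boxes [10]. Berkholz, Kuske and Schwarz [2] showed that even $\leftrightarrow$ shortens modal formulas exponentially, so the Boolean basis of the target language matters.

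As far as we know, no lower bound has been given for the binary diamond. The results just cited also do not address the second question, which calls for one bound against all the candidate modalities at once, including non-monotone and counting ones.

Our starting point is the following.

**Observation.** *The second argument of $\Diamond_i^c(\phi,\psi)$ is a switch. If the $\psi$-worlds carry several values, the formula says $\Diamond_i\phi$. If they carry exactly one, it says $\Diamond_i^c(\phi\lor\psi)$.*

We show that no property of an agent's view can play both roles, and we turn this failure into an exact count. Our contributions are:

- We lower $5^n$ to $2^n$. We prove that $2^n$ is optimal for every $n$ on two-agent S5 models, even if the target language has all Boolean connectives and all *view modalities* (Definition 2.3). In this count the unary diamond is primitive and only binary diamonds are charged.
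- We give a cubic translation, valid on S5 models, into Plaza's language with $\leftrightarrow$. It needs only the connective $\phi\land\Diamond_i^c\phi$, which is not a view modality. Thus having this conjunction as a primitive saves exponentially more than having all view modalities.
- We show that Plaza's language, even without $\leftrightarrow$, is exponentially more succinct than that of Wang and Fan on two-agent S5 models. We also show that for a single S5 agent the binary diamond can be eliminated at polynomial cost.

Section 2 introduces view modalities and proves the upper bound. Section 3 builds the models and formulas, and Section 4 proves the lower bound. Section 5 treats the two polynomial cases, and Section 6 lists open questions.

## 2 Unary modalities as properties of views

Let $\mathbf{MLKv}^{rb}$ be the language
$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid(\phi\lor\phi)\mid\Diamond_i\phi\mid\Diamond_i^c\phi\mid\Diamond_i^c(\phi,\phi).$$
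Omitting the binary diamond gives $\mathbf{MLKv}^r$, and omitting the unary $\Diamond_i^c$ gives $\mathbf{MLKv}^b$. These are the languages of [6], up to a choice of primitives that affects size by a constant factor.

The *size* $|\phi|$ is the number of nodes in the syntax tree of $\phi$. An *S5 model* is one in which every $\to_i$ is an equivalence relation. The Observation follows directly from the truth conditions, and we record it for later use.

**Fact 2.1.** *At any world, $\Diamond_i^c(\phi,\psi)$ is false if $\mathsf v(\psi)=\emptyset$, equivalent to $\Diamond_i^c(\phi\lor\psi)$ if $|\mathsf v(\psi)|=1$, and equivalent to $\Diamond_i\phi$ if $|\mathsf v(\psi)|\ge2$.*

**Proposition 2.2.** *Every $\chi\in\mathbf{MLKv}^{rb}$ whose binary diamonds are nested at most $n$ deep is equivalent, on all models, to an $\mathbf{MLKv}^r$ formula of size $O(2^n|\chi|)$ in which each occurrence of a letter is copied at most $2^n$ times.*

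*Proof.* Two non-empty sets fail to have distinct representatives exactly when they are the same singleton. Hence
$$\Diamond_i^c(\phi,\psi)\ \equiv\ \Diamond_i\phi\land\Diamond_i\psi\land\Diamond_i^c(\phi\lor\psi).\tag{1}$$
Apply (1) from the inside out. Each application doubles its arguments and adds a constant number of symbols. ∎

We now define the target language of the lower bound.

**Definition 2.3.** A *view* is a structure $\langle W,X,\{\approx_c\}_{c\in\mathbf C}\rangle$, where $X\subseteq W$ and each $\approx_c$ is an equivalence relation on $W$. In *$i$'s view of $\phi$ at $s$*, the set $W$ consists of the $i$-successors of $s$, the set $X$ consists of those that satisfy $\phi$, and $\approx_c$ is agreement on the value of $c$.

A *view modality* is any class $Q$ of views closed under isomorphism. Its semantics is:
$$\begin{array}{|lcl|}\hline
\mathcal M,s\vDash Q_i\phi&\iff&i\text{'s view of }\phi\text{ at }s\text{ belongs to }Q\\ \hline
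\end{array}$$
The language $\mathbf{UL}$ is built from proposition letters by all Boolean connectives of all finite arities and all operators $Q_i$.

Examples of view modalities are "knowing that", "knowing whether", conditional "knowing value", and conditional dependence between constants. So are the graded modalities, and the single-agent operators of Baltag and Smets [1] which say that, given $\phi$, at most $N$ values remain possible. In particular, $\mathbf{UL}$ contains $\mathbf{MLKv}^r$.

**Remark 2.4.** View modalities can beat (1) on the most obvious candidate for a hard formula. Let $O_i\phi$ mean $|\mathsf v(\phi)|=1$, let $\kappa=\neg\Diamond_i^cp$, and put
$$\begin{aligned}
A_i\phi&=\neg\kappa\land\Diamond_i\phi,\\
B_i\phi&=\Diamond_ip\land\Diamond_i^c(\phi\lor(\kappa\land p)),\\
C_i\phi&=\Diamond_ip\land\bigl(\neg\kappa\leftrightarrow O_i(\phi\lor(\kappa\land p))\bigr).
\end{aligned}$$
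By Fact 2.1, exactly two of these hold if $\Diamond_i^c(\phi,p)$ does, and none holds otherwise.

Then $\Diamond_a^c(\Diamond_b^c(q,p),p)$ is equivalent to $A_aA_bq\lor B_aB_bq\lor C_aC_bq$, which has three copies of $q$ instead of four. Each disjunct implies the formula, by monotonicity of the binary diamond.

Conversely, suppose that the formula holds. If $\Diamond_a^cp$ fails, the witnessing world satisfies $B_bq$ or $C_bq$, which gives the corresponding disjunct. If $\Diamond_a^cp$ holds and the first disjunct fails, then $B_bq$ and $C_bq$ both coincide with $\Diamond_b^c(q,p)$ on the $a$-successors, so one of the other disjuncts holds. An exact bound therefore needs a more careful construction.

## 3 A family of S5 models

Fix $n\geq1$, agents $a,b$, a constant $c$ and letters $p,q,r$. Let $i_j=a$ for even $j$ and $i_j=b$ for odd $j$. We first describe a layered multigraph, whose edges will give worlds and whose vertices will give equivalence classes.

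**Definition 3.1.** The graph $G_n$ has pairwise disjoint layers $L_0,\dots,L_{3n}$, where
$$L_{3k}=\{0,1\},\qquad L_{3k+1}=\{1,2,3\}\times\{0,1\},\qquad L_{3k+2}=\{0,1\}^3 .$$
The vertices of $L_j$ *belong to* agent $i_j$. Each edge has an *upper end* in some $L_j$, a *lower end* in $L_{j-1}$, a *label* in $\{0,1\}$ and a *colour* included in $\{p,r\}$.

Any two vertices in consecutive layers are joined by one *anchor*, with label $0$ and colour $\{p\}$. For each $k<n$ there are also the following *main edges*.

- Each $(t,e)\in L_{3k+1}$ is the upper end of three main edges, with labels $0,0,1$ in this order. Their lower ends, in the same order, and their common colour are:

| | $e=0$ | $e=1$ | colour |
|---|---|---|---|
| $t=1$ | $0,0,0$ | $0,1,0$ | $\{p,r\}$ |
| $t=2$ | $0,0,0$ | $0,1,1$ | $\{p,r\}$ |
| $t=3$ | $0,1,0$ | $0,1,1$ | $\{r\}$ |

- Each $y\in L_{3k+2}$ has one main edge to each $(t,e)\in L_{3k+1}$. Its colour is $\emptyset$, and its label is $1$ iff $y_t=e$.
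- Each $e\in L_{3k+3}$ has one main edge to each $y\in L_{3k+2}$. Its colour is $\emptyset$, and its label is $1$ iff $y_1+y_2+y_3\equiv e\pmod 2$.

The rows of the table are three tests, and one use of a view modality will pass at most two of them. The next two layers make all three tests necessary. They adapt the parity gadget of Cai, Fürer and Immerman [3]. Hella [7] used gadgets of this kind to prove inexpressibility results for generalized quantifiers.

For an edge $f$ at a vertex $x$, let $\ell_x(f)$ be the label of $f$ if $x$ is its upper end, and $0$ if $x$ is its lower end.

**Definition 3.2.** The worlds of $\mathcal M_n$ are the triples $(f,v,m)$, where $f$ is an edge of $G_n$, $v\in D=\{0,1\}$ and $m\in\mathbb N$.

- The value of $c$ at $(f,v,m)$ is $v$. Any other constant has value $0$.
- The letters $p$ and $r$ hold according to the colour of $f$. The letter $q$ holds iff the lower end of $f$ is $1\in L_0$. Other letters are false.
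- For $i\in\{a,b\}$, each edge has exactly one end belonging to $i$, called its *$i$-end*. We put $(f,v,m)\to_i(f',v',m')$ iff $f$ and $f'$ have the same $i$-end $x$ and $v+\ell_x(f)\equiv v'+\ell_x(f')\pmod2$.
- Any other agent has the universal relation.

This is an S5 model. Swapping the two values of $v$, or permuting $\mathbb N$, preserves the relations, the letters and agreement on values. So the truth of a formula of $\mathbf{UL}$ or $\mathbf{MLKv}^{rb}$ at $(f,v,m)$ depends only on $f$, and we write it as $\phi(f)\in\{0,1\}$. The *profile* of $\phi$ at a vertex $x$ is
$$\pi_x(\phi)=\{(\ell_x(f),\phi(f)): f\text{ is an edge at }x\}.$$

**Lemma 3.3 (Profiles).** *Let $i\in\{a,b\}$ and let $x$ be the $i$-end of $f$. The truth value of $Q_i\phi$ on $f$ is determined by $Q$ and $\pi_x(\phi)$.*

*Proof.* Put $u=v+\ell_x(f)$, with addition modulo $2$. The $i$-class of $(f,v,m)$ consists of the worlds $(g,u+\ell_x(g),m')$, where $g$ is an edge at $x$ and $m'\in\mathbb N$. Two of these worlds agree on $c$ iff their edges have the same $\ell_x$, and all of them agree on the other constants. Each pair in the profile is realized by countably infinitely many worlds. Thus the profile determines the view up to isomorphism. ∎

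Likewise, a diamond formula of agent $i$ has the same truth value on all edges at a vertex $x$ of $i$. Whenever a formula $\phi$ has this property, we write $\phi(x)$ for that value.

The hard formulas are defined by $\beta_0=q$ and
$$\begin{aligned}
\gamma_k&=\Diamond^c_{i_{3k+1}}(r\land\beta_k,\ p),\\
\eta_k&=\Diamond^c_{i_{3k+2}}(\gamma_k\lor p),\\
\beta_{k+1}&=\neg\Diamond^c_{i_{3k+3}}(\neg\eta_k\lor p).
\end{aligned}$$
So $\beta_n$ has size $O(n)$, exactly $n$ binary diamonds, and one occurrence of $q$. Let $\beta_n'\in\mathbf{MLKv}^b$ be obtained by writing $\Diamond_i^c(\phi,p)$ in place of each unary $\Diamond_i^c(\phi\lor p)$. It also has size $O(n)$.

**Lemma 3.4.** *For $k\le n$ and $e\in L_{3k}$, we have $\beta_k(e)=\beta'_k(e)=e$.*

*Proof.* Let $x\in L_j$ be a vertex that is not of the form $(1,e)$ or $(2,e)$. There are $p$-edges at $x$, and all of them have $\ell_x=0$. So at $x$, both $\Diamond^c_{i_j}(\phi\lor p)$ and $\Diamond^c_{i_j}(\phi,p)$ say that $\phi$ holds on some edge with upper end $x$ and label $1$. The following induction therefore works for both sequences.

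The case $k=0$ holds by definition. Assume the claim for $k<n$. The $r$-edges at $(t,e)\in L_{3k+1}$ are the three edges in the table.

- If $t\le2$, the $p$-edges at $(t,e)$ carry both values. By Fact 2.1, $\gamma_k$ holds iff one of the three edges ends in $1$.
- If $t=3$, then $\gamma_k$ holds iff the third edge ends in $1$.

In both cases $\gamma_k(t,e)=e$.

The edges of label $1$ below $y\in L_{3k+2}$ end in the vertices $(t,y_t)$, so $\eta_k$ holds at $y$ iff $y\neq000$. Finally, $\beta_{k+1}$ holds at $e\in L_{3k+3}$ iff every $y$ of parity $e$ differs from $000$, that is, iff $e=1$. ∎

## 4 Lower bound for UL

All formulas in this section are evaluated in $\mathcal M_n$. Letters other than $p,q,r$, and modal formulas of agents other than $a,b$, are constant on this model. We may replace them by truth constants, so we assume that they do not occur.

A $\mathbf{UL}$ formula is *basic* if it is $q$ or has the form $Q_i\phi$. We say that $q$ *belongs to* $a$ and that $Q_i\phi$ belongs to $i$. A basic formula has a truth value at each vertex of its agent. In particular, $q$ is true at $1\in L_0$ and false at all other vertices of $a$.

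The *components* of $\phi$ are its maximal occurrences of basic subformulas. The *children* of $Q_i\phi$ are the components of $\phi$. Since $\phi$ is a Boolean combination of $p$, $r$ and its components, we have:

> $(*)$ The value $\phi(f)$ is determined by the colour of $f$ and the values of the components of $\phi$, each read at the end of $f$ that belongs to its agent.

Two vertices are *similar* if they lie in the same layer and, when this layer is some $L_{3k+1}$, both or neither of them have $t=3$. A basic formula is *active at $j$* if it belongs to $i_j$ and has different values at two similar vertices of $L_j$. Note that $q$ is active at $0$ only.

**Fact 4.1.** *Similar vertices $x$ have the same set of triples*
$$(\ell_x(f),\ \text{colour of }f,\ \text{similarity class of the other end of }f),$$
*where $f$ ranges over the edges at $x$.*

*Proof.* Anchors join $x$ to all vertices of the adjacent layers, always with $\ell_x=0$ and colour $\{p\}$.

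The main edges going down from $x$ reach each similarity class of the layer below with both labels. Their colour depends only on the class of $x$.

The main edges going up from $x$ have $\ell_x=0$, and their colour depends only on the class of the upper end. They reach each class of the layer above. For $x\in L_{3k}$, this is because both $0$ and $1$ occur in every row of the table. ∎

**Lemma 4.2 (Descent).** *A basic formula that is active at $j$ contains $q$, and for each $j'\le j$ it has a basic subformula that is active at $j'$.*

*Proof.* Suppose that no child of $Q_{i_j}\phi$ is active at $j-1$, $j$ or $j+1$. By $(*)$ and Fact 4.1, $\phi$ has the same profile at similar vertices of $L_j$. By Lemma 3.3, $Q_{i_j}\phi$ is not active at $j$.

Thus from an active formula other than $q$ we can pass to an active child, changing the layer by at most one. This process ends with $q$ at layer $0$, so it visits every $j'\le j$. ∎

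The next lemma is the main step.

**Lemma 4.3 (Branching).** *Let $k<n$. A basic formula that is active at $3k+3$ contains two disjoint occurrences of basic subformulas that are active at $3k$.*

*Proof.* Suppose that $\alpha$ is a counterexample. By passing to a subformula, we may assume that no proper basic subformula of $\alpha$ is active at $3k+3$. By Lemma 4.2, none is active at $3k+4$ either.

Call a basic formula *live* if it is active at some $j\geq3k$. By Lemma 4.2, a live formula contains one that is active at $3k$. Since children are disjoint occurrences, *every basic subformula of $\alpha$ has at most one live child*.

**Claim 1.** *For each basic subformula $\delta$ of $\alpha$ belonging to $i=i_{3k+1}$, there is a $t$ such that $\delta(t,0)=\delta(t,1)$ in $L_{3k+1}$.*

We use induction on $\delta$. If $\delta$ is not active at $3k+1$, every $t$ works. So let $\delta=Q_i\phi$.

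*Case 1: no child of $\delta$ is active at $3k$.* At most one child is live. Hence the induction hypothesis gives a single $t$ such that all children belonging to $i$ agree at $(t,0)$ and $(t,1)$.

Match the edges at these two vertices as follows. The three downward main edges are matched in order. Every other edge is matched with the edge of the same kind (anchor or main) that has the same other end. Matched edges have the same $\ell$ and the same colour.

Children of the other agent are read either at the same vertex, or within $L_{3k}$, where they are constant. By $(*)$ the two profiles of $\phi$ coincide, so $\delta(t,0)=\delta(t,1)$.

*Case 2: some child of $\delta$ is active at $3k$.* This child belongs to the other agent, and it is the only live child. So the children belonging to $i$ are constant on each of the two similarity classes of $L_{3k+1}$.

Fix one of these classes. By $(*)$, there is a function $h:\{0,1\}\to\{0,1\}$ such that $\phi$ has value $h(z)$ on every main edge from this class down to $z\in L_{3k}$. The remaining edges have $\ell=0$, and their colours and other ends are the same for all vertices of the class. They therefore contribute a fixed set $E\subseteq\{0\}\times\{0,1\}$ to the profile. A vertex of the class with table entry $0,z,z'$ thus has the profile
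$$E\cup\{(0,h(0)),\ (0,h(z)),\ (1,h(z'))\}.$$

If $h$ is constant for one of the two classes, then any $t$ from that class works. So assume that $h$ is a bijection for both classes, and put
$$P_0=\{(0,0),(0,1),(1,0)\},\qquad P_1=\{(0,0),(0,1),(1,1)\}.$$
The table now shows that:

- $(1,0)$ and $(2,0)$ have the same profile;
- $(1,1)$ and $(2,1)$ have the profiles $P_0$ and $P_1$, in some order;
- $(3,0)$ and $(3,1)$ have the profiles $P_0$ and $P_1$, in some order.

Suppose that neither $t=1$ nor $t=2$ works. Since $\delta(1,0)=\delta(2,0)$, we get $\delta(1,1)=\delta(2,1)$. So $Q$ gives the same truth value for $P_0$ and $P_1$, and $t=3$ works. This proves Claim 1.

For $y\in\{0,1\}^3$, let $y^t$ be $y$ with its $t$-th bit flipped.

**Claim 2.** *For each basic subformula $\delta$ of $\alpha$ belonging to $i=i_{3k+2}$, there is a $t$ such that $\delta(y)=\delta(y^t)$ for all $y\in L_{3k+2}$.*

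Again we use induction, and we may assume that $\delta=Q_i\phi$. If there is a live child, choose $t$ for it by the induction hypothesis or by Claim 1, according to its agent. Otherwise choose any $t$. Children that are not live satisfy the corresponding equalities for every $t$. Thus all children belonging to $i$ agree at $y$ and $y^t$, and all other children agree at $(t,0)$ and $(t,1)$.

For $e\in\{0,1\}$, match the main edge from $y$ to $(t,e)$ with the main edge from $y^t$ to $(t,1-e)$. These have the same label. Match every other edge at $y$ with the edge at $y^t$ of the same kind that has the same other end. This also preserves $\ell$, since upward edges have $\ell=0$ whatever their label. Colours are preserved throughout.

By $(*)$ we get $\pi_y(\phi)=\pi_{y^t}(\phi)$. This proves Claim 2.

Now write $\alpha=Q_i\phi$ with $i=i_{3k+3}$, and compare the vertices $0,1\in L_{3k+3}$. The children belonging to $i$ agree at these vertices, by the minimality of $\alpha$. The other children belong to $i_{3k+2}$, and at most one of them is live. By Claim 2, there is a $t$ such that each of them agrees at $y$ and $y^t$, for all $y\in L_{3k+2}$.

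Match the main edge from $0$ to $y$ with the main edge from $1$ to $y^t$. Flipping a bit changes the parity, so their labels agree. Match the downward anchors by their lower ends. By $(*)$, the downward edges contribute the same pairs to the two profiles of $\phi$.

The upward edges, if there are any, also contribute the same pairs. This follows from $(*)$ and Fact 4.1, because no child is active at $3k+3$ or $3k+4$. Hence $\alpha(0)=\alpha(1)$, although $\alpha$ is active at $3k+3$. This is a contradiction. ∎

**Theorem 4.4 (Lower bound).** *Let $n\geq 1$. Every $\mathbf{UL}$ formula that is equivalent to $\beta_n$ or to $\beta'_n$ on $\mathcal M_n$ has at least $2^n$ occurrences of $q$.*

*Proof.* By induction on $k$, a basic formula active at $3k$ has at least $2^k$ occurrences of $q$. Lemma 4.2 gives the base case and Lemma 4.3 gives the step.

Consider the two anchors from $0,1\in L_{3n}$ to $000\in L_{3n-1}$. By Lemma 3.4, the given formula has different truth values on them. They have the same colour and the same lower end. By $(*)$, some component of the formula is active at $3n$. ∎

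Together with Proposition 2.2, this answers both questions of the introduction for view modalities.

**Corollary 4.5.** *Let $\mathbf L$ be any language with $\mathbf{MLKv}^r\subseteq\mathbf L\subseteq\mathbf{UL}$. Over all models, and also over S5 models, the least number of occurrences of $q$ in an $\mathbf L$ formula equivalent to $\beta_n$ is exactly $2^n$. Over either class, the worst-case size of a shortest $\mathbf L$ equivalent of an $\mathbf{MLKv}^b$ formula of size at most $m$ is $2^{\Theta(m)}$.*

**Remark 4.6.** The third coordinate of the worlds is there only to defeat modalities that count worlds. Deleting it does not affect formulas of $\mathbf{MLKv}^{rb}$. So for $\mathbf{MLKv}^r$, with any Boolean connectives, the bound holds on a single finite S5 model with $O(n)$ worlds. It also holds for the ternary semantics of [6], since every first-order model induces a ternary model in which the same formulas are true.

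## 5 Two polynomial cases

### 5.1 Plaza's language

The language $\mathbf{PALKv}$ of [9] extends multi-agent epistemic logic with formulas $\mathit{Kv}_ic$, equivalent to $\neg\Diamond_i^c\top$, and with announcements:
$$\begin{array}{|lcl|}\hline
\mathcal M,s\vDash\langle\phi\rangle\psi&\iff&\mathcal M,s\vDash\phi\text{ and }\mathcal M|_\phi,s\vDash\psi\\ \hline
\end{array}$$
Here $\mathcal M|_\phi$ is the restriction of $\mathcal M$ to its $\phi$-worlds. Put
$$\theta_i^c\phi=\langle\phi\rangle\neg\mathit{Kv}_ic .$$
This formula is equivalent to $\phi\land\Diamond_i^c\phi$, but it contains $\phi$ only once. On S5 models $\Diamond_i^c\phi$ is constant on each $i$-class, so
$$\Diamond_i^c\phi\equiv\Diamond_i\theta_i^c\phi.\tag2$$

Unlike a view modality, $\theta_i^c$ can play both roles in the Observation.

**Lemma 5.1.** *Let $\kappa=\neg\Diamond_i\theta_i^c\psi$. On S5 models,*
$$\Diamond_i^c(\phi,\psi)\ \equiv\ \Diamond_i\psi\land\Diamond_i\Bigl(\kappa\leftrightarrow\theta_i^c\bigl(\kappa\leftrightarrow(\phi\lor(\kappa\land\psi))\bigr)\Bigr).\tag3$$

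*Proof.* Work inside one $i$-class, on which $\kappa$ is constant. If $\mathsf v(\psi)=\emptyset$, both sides are false.

If $|\mathsf v(\psi)|=1$, then $\kappa$ is true and the right side reduces to $\Diamond_i\theta_i^c(\phi\lor\psi)$. This agrees with the left side by (2) and Fact 2.1.

If $|\mathsf v(\psi)|\ge2$, then $\kappa$ is false and the right side reduces to $\Diamond_i\neg\theta_i^c\neg\phi$. Any $\phi$-world witnesses this formula. If there is no $\phi$-world, then $\neg\phi$ holds on the whole class, which carries at least two values, so $\theta_i^c\neg\phi$ holds throughout. Thus the right side is equivalent to $\Diamond_i\phi$, as Fact 2.1 requires. ∎

In (3), $\phi$ occurs once and $\psi$ occurs five times. It is enough to avoid copying the larger argument, an idea used for Boolean connectives in [2].

**Theorem 5.2.** *On S5 models, every $\chi\in\mathbf{MLKv}^{rb}$ is equivalent to a formula of size $O(|\chi|^3)$ in $\mathbf{PALKv}$ with $\leftrightarrow$ primitive. Announcements and $\mathit{Kv}_i$ are needed only in the combination $\theta_i^c$.*

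*Proof.* Define a translation $\tau$ that commutes with the Boolean connectives and $\Diamond_i$, and that uses (2) for the unary $\Diamond_i^c$. For a binary diamond, use its symmetry to order the arguments so that $m=|\phi|\geq m'=|\psi|$, and apply (3) to their translations. For a suitable constant $N$,
$$|\tau(\Diamond_i^c(\phi,\psi))|\le|\tau(\phi)|+5|\tau(\psi)|+N,$$
while every other clause copies nothing and adds at most $N$ symbols. Since $(m+m'+1)^3\geq m^3+7m'^3+1$, induction gives $|\tau(\chi)|\le N|\chi|^3$. ∎

So Theorem 4.4 cannot be extended to all unary connectives, or even to all those definable in $\mathbf{MLKv}^r$. For the formulas $\beta_n$ we can also do without $\leftrightarrow$.

**Corollary 5.3.** *There are two-agent $\mathbf{PALKv}$ formulas of size $O(n)$, without $\leftrightarrow$, all of whose $\mathbf{UL}$ equivalents on S5 models have size at least $2^n$.*

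*Proof.* Let $\rho=p\land\neg\Diamond_i\theta_i^cp$. We claim that on S5 models
$$\Diamond_i^c(\phi,p)\equiv\Diamond_ip\land\Diamond_i\bigl(\neg\rho\land\langle\phi\lor\rho\rangle(p\lor\neg\Diamond_ip\lor\neg\mathit{Kv}_ic)\bigr).\tag4$$
Work inside one $i$-class. If $\mathsf v(p)=\emptyset$, both sides are false.

If $|\mathsf v(p)|=1$, then $\rho$ coincides with $p$, and the $p$-worlds survive the announcement. The right side says that there is a $(\phi\land\neg p)$-world and that $|\mathsf v(\phi\lor p)|\ge2$. The second condition implies the first, and it is equivalent to the left side by Fact 2.1.

If $|\mathsf v(p)|\ge2$, then $\rho$ is false, and the right side implies $\Diamond_i\phi$. Conversely, assume $\Diamond_i\phi$. If some $\phi$-world satisfies $p$, it is a witness. Otherwise $\neg\Diamond_ip$ holds after the announcement, and any $\phi$-world is a witness. By Fact 2.1, this proves (4).

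Both (2) and (4) use $\phi$ once, so they turn $\beta_n$ into a $\mathbf{PALKv}$ formula of size $O(n)$. Now apply Theorem 4.4. ∎

### 5.2 A single agent

The second agent in Theorem 4.4 is also necessary. The argument is a balancing in the style of Spira [11]. Compare the collapse of Boolean bases for single-agent S5 in [2].

**Proposition 5.4.** *On S5 models, every $\phi\in\mathbf{MLKv}^{rb}$ that mentions only one agent has an $\mathbf{MLKv}^r$ equivalent of size polynomial in $|\phi|$.*

*Proof.* We show by induction on $d$ that if $\phi$ has fewer than $2^d$ diamonds, then it has an equivalent of size at most $18^d|\phi|$. This suffices, since we may take $d\le\log_2|\phi|+1$. The case $d=0$ is trivial.

For $d>0$, call a subformula *modal* if it begins with a diamond, and *large* if it has at least $2^{d-1}$ diamonds. If no modal subformula is large, translate the maximal ones separately. Otherwise let $\chi$ be a minimal occurrence of a large modal subformula.

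The truth of $\phi$ at a world depends only on the class of that world, and $\chi$ is constant on this class. Hence
$$\phi\equiv(\chi\land\phi[\top])\lor(\neg\chi\land\phi[\neg\top]),$$
where the brackets indicate replacement of that occurrence of $\chi$.

The induction hypothesis applies to $\phi[\top]$, to $\phi[\neg\top]$, and to the maximal proper modal subformulas of $\chi$. With at most one use of (1), we get an equivalent of $\chi$ of size at most $6\cdot18^{d-1}|\chi|$. The total size is at most $14\cdot18^{d-1}|\phi|+4\le18^d|\phi|$. ∎

## 6 Discussion and future work

The Reduction Theorem of Gu and Wang can be improved from five copies per binary diamond to two. In the worst case it cannot be improved further, whatever view modalities are added. In this sense the second argument does more than simplify the proof system. On S5 models with $\leftrightarrow$, the succinctness it provides is already available, up to a polynomial, in Plaza's dynamic language, and it is lost in the passage to the conditional operator.

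Our bounds concern formulas as they are written. If equal subformulas are shared, (1) is a linear translation, so the results give no lower bound on satisfiability or model checking.

We leave the following questions open:

- Lemma 5.1 uses the S5 conditions. Is there a polynomial translation of $\mathbf{MLKv}^b$ into a language with announcements and unary diamonds over arbitrary models?
- Is $\leftrightarrow$ needed in Theorem 5.2? Equivalence (4) avoids it only because announcements do not change the truth of $p$.
- For view modalities that count worlds, our proof uses infinite classes. Does the exact bound hold for all of them over finite S5 models?
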